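# Learning the Fourier span of a Boolean function with quantum queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many quantum membership queries are needed to find the Fourier span, or equivalently all the periods, of a $k$-Fourier-sparse $n$-bit Boolean function. We show that $O(\sqrt k\,(\log k)^{3/2})$ queries suffice, independently of $n$, and that $\Omega(\sqrt k)$ are necessary. Thus the span is almost quadratically cheaper to learn than the function. The proof rests on a new inequality: the Fourier dimension of a Boolean function is at most its $\mathbb F_2$-degree times its spectral norm, and the same holds relative to every subspace. This implies a quadratic strengthening of the Chang-type conjecture of Arunachalam, Chakraborty, Lee, Paraashar and de Wolf (Quantum'21). We also show that the query complexity for functions of Fourier dimension at most $r$ is $\Theta(2^{r/2})$.

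## 1 Introduction

### 1.1 Learning the Fourier span

A function $f:\mathbb F_2^n\to\{-1,1\}$ is *$k$-Fourier-sparse* if at most $k$ of its Fourier coefficients are non-zero. Arunachalam, Chakraborty, Lee, Paraashar and de Wolf [1] showed that the number of uniform quantum examples needed to learn such a function exactly can be bounded in terms of $k$ alone. Ye [19] recently lowered their bound to $O(k(\log k)^2/\log\log k)$, which is nearly optimal.

The first phase of the learner in [1] finds the *Fourier span* $V$ of $f$, the subspace generated by its Fourier support. This subspace is of interest in its own right. A basis of $V$ is a smallest set of parities that determines $f$, and $V^\perp$ is the group of periods of $f$. Finding $V$ is therefore Simon's problem [16] for a function with one output bit, without the promise that different cosets have different values.

With quantum examples, the span is about as expensive as the function, because the $\Omega(k\log k)$ lower bound of [1] uses functions that are determined by their spans. We ask what happens in the other model studied in [1]:

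> *How many quantum membership queries are needed to learn the Fourier span of a $k$-Fourier-sparse Boolean function?*

### 1.2 The span from quantum membership queries

Learning $f$ itself takes $\Omega(k)$ quantum queries, and at first sight so should learning $V$. Its dimension $r$ can be of order $\sqrt k$, and finding a single new direction can require a Grover search of cost $\sqrt k$. We show that these two costs never multiply. The quantum query complexity of learning $V$ lies between
$$\Omega(\sqrt k)\qquad\text{and}\qquad O\big(\sqrt k\,(\log k)^{3/2}\big).$$
Classical algorithms need $\Omega(k+n\sqrt k)$ queries when $n\ge 4\sqrt k$.

The algorithm is Fourier sampling with amplitude amplification. This combination was used by Brassard and Høyer [6] for Simon's problem, and by Gavinsky, Roetteler and Roland [12] for the hidden shift problem. Our contribution is the bound on its cost. Once a subspace $Z\subsetneq V$ is known, the next direction costs $O(1/\sqrt{W(Z)})$ queries, where $W(Z)$ is the Fourier weight outside $Z$. It was proved in [1] that $W(Z)\ge1/k$, and conjectured there (Conjecture 1) that
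$$W(Z)\ \ge\ \frac{r-\dim Z}{k\log k}.\tag{1}$$
Ye's Theorem 3.1 implies that $\widetilde O(k)$ Fourier samples generate $V$, and hence that (1) holds up to logarithmic factors. Together with Sanyal's bound $r=O(\sqrt k\log k)$ [15], this yields $\widetilde O(k^{3/4})$ queries. Reaching $\widetilde O(\sqrt k)$ takes more than the conjecture.

We do not close the remaining logarithmic gap in terms of $k$. We do close it when the promise is a bound $r$ on the Fourier dimension, where the answer is $\Theta(2^{r/2})$. This extends, from variables to parities, the algorithm of Bao, Gao and Yao [2] for finding the relevant variables of a junta. Our task differs from *testing* Fourier dimension [10, 13], where directions of very small weight may be ignored.

### 1.3 Fourier dimension versus spectral norm

Let $D$ be the degree of $f$ as a polynomial over $\mathbb F_2$; this is at most $\log k$ for $k\geq 2$. Our main structural result is that every subspace $Z\subseteq V$ satisfies
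$$r-\dim Z\ \le\ D\sum_{S\notin Z}|\widehat f(S)|.\tag{2}$$
It implies (1) with the conjectured constant, and also the quadratic bound
$$W(Z)\ \ge\ \frac{(r-\dim Z)^2}{k(\log k)^2}.\tag{3}$$

The closest earlier result is due to Chakraborty, Mande, Mittal, Molli, Paraashar and Sanyal [8]. They proved (3) for $Z=\{0\}$, up to a constant, by refining Sanyal's argument. We expect that their proof can be adapted to other $Z$. However, it measures progress by counting cosets that meet the Fourier support, whereas (2) does not involve the sparsity.

To our knowledge (2) is new even for $Z=\{0\}$, where it gives $r\le D\|\widehat f\|_1$. Since $\|\widehat f\|_1\le\sqrt k$, this contains Sanyal's theorem. Tsang, Wong, Xie and Zhang [18] showed that $f$ can be computed with $O(D\|\widehat f\|_1)$ *adaptive* parity queries, and (2) shows that the queries can be fixed in advance. Equivalently [14], the deterministic one-way communication complexity of $f(x+y)$ is at most $D\|\widehat f\|_1$.

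## 2 Preliminaries

**Notation.** Logarithms are to base 2, and $|x|$ is the Hamming weight of $x$. For a subspace $Z\subseteq\mathbb F_2^n$ we put $Z^\perp=\{u: S\cdot u=0\text{ for all }S\in Z\}$. A bounded-error algorithm succeeds with probability at least $2/3$ on every input.

**Fourier analysis.** Let $\chi_S(x)=(-1)^{S\cdot x}$ and $\widehat f(S)=\mathbb E_x[f(x)\chi_S(x)]$. The spectral norm of $f$ is $\|\widehat f\|_1=\sum_S|\widehat f(S)|$, and its variance is $\mathrm{Var}(f)=\sum_{S\ne0}\widehat f(S)^2$. If a Boolean function takes its less frequent value with probability $\mu$, then its variance is $4\mu(1-\mu)\ge2\mu$.

Throughout, $V=\mathrm{span}\{S:\widehat f(S)\ne0\}$. We have $f(x+u)=f(x)$ for all $x$ exactly when $u\in V^\perp$. For a subspace $Z\subseteq V$, define
$$A(Z)=\sum_{S\notin Z}|\widehat f(S)|,\qquad W(Z)=\sum_{S\notin Z}\widehat f(S)^2.$$

The restriction of $f$ to a coset $x+Z^\perp$ is the function $g(u)=f(x+u)$ on $Z^\perp$. The characters of $Z^\perp$ are indexed by the cosets $T\in\mathbb F_2^n/Z$, and
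$$\widehat g(T)=\sum_{S\in T}\widehat f(S)\chi_S(x).\tag{4}$$
Hence $g$ has no more non-zero coefficients than $f$, and its Fourier span lies in $V/Z$.

**Degree.** We write $\deg_2(f)$ for the degree of $(1-f)/2$ as a multilinear polynomial over $\mathbb F_2$. It is invariant under invertible affine changes of variables and does not increase under restriction to a coset. The next lemma collects known facts; part (a) is from [5].

**Lemma 1.** *Let $f$ be a non-constant $k$-Fourier-sparse Boolean function, where $k\ge2$, and let $D=\deg_2(f)$. Then:*

*(a) $D\le\log k$.*

*(b) Every subspace $Z\subsetneq V$ has $A(Z)\ge1$ and $W(Z)\ge2^{1-D}$.*

*Proof.* (a) We may assume $D\ge2$. Choose a monomial of degree $D$ and set all other variables to 0. The resulting $D$-bit function $g$ equals $-1$ an odd number of times, so $\sum_xg(x)\chi_S(x)\equiv2\pmod4$ for every $S$. All $2^D$ coefficients of $g$ are therefore non-zero.

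(b) Choose $u\in Z^\perp\setminus V^\perp$. The function
$$\frac{f(x)-f(x+u)}2=\sum_{S:\,S\cdot u=1}\widehat f(S)\chi_S(x)$$
takes values in $\{-1,0,1\}$ and is not identically zero. Every $S$ in the sum lies outside $Z$. Thus $A(Z)\ge1$, and Parseval's identity gives $W(Z)\ge\Pr_x[f(x)\ne f(x+u)]$. The indicator of this event is a non-zero polynomial of degree at most $D-1$. By the minimum distance of Reed–Muller codes, the event has probability at least $2^{1-D}$. ∎

**Quantum queries.** A membership query maps $|x,b\rangle$ to $|x,b\cdot f(x)\rangle$, where $b\in\{-1,1\}$. We use amplitude amplification in the following form.

**Fact 1** ([7, Theorem 3]). *Suppose that measuring the state prepared by a unitary gives a marked outcome with unknown probability $p$. If $p>0$, one of the possible marked outcomes can be found with an expected $O(1/\sqrt p)$ uses of the unitary, its inverse and the test for being marked. If $p=0$, the search never stops.*

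**Lemma 2.** *Suppose we know a subspace $Z\subseteq V$.*

*(a) If $Z\ne V$, we can find a vector in $V\setminus Z$ with an expected $O(1/\sqrt{W(Z)})$ queries.*

*(b) If the restriction of $f$ to a given coset $x+Z^\perp$ has variance $v>0$, we can find such a vector with an expected $O(1/\sqrt v)$ queries.*

*If its hypothesis fails, neither procedure outputs anything.*

*Proof.* (a) One query and two layers of Hadamard gates prepare $\sum_S\widehat f(S)|S\rangle$. Apply Fact 1, marking the vectors outside $Z$.

(b) Do the same for the restriction $g$, marking the non-zero $T\in\mathbb F_2^n/Z$. By (4), every element of the resulting coset $T$ lies in $V\setminus Z$. ∎

## 3 Fourier dimension, degree and spectral norm

In this section we prove the following inequality.

**Theorem 1.** *For every $f:\mathbb F_2^n\to\{-1,1\}$ with Fourier span $V$, and every subspace $Z\subseteq V$,*
$$\dim V-\dim Z\ \le\ \deg_2(f)\cdot A(Z).$$

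Before proving it, we derive the conjecture of [1].

**Corollary 1.** *Let $f$ be $k$-Fourier-sparse with $k\ge2$, let $D=\deg_2(f)$, and let $Z$ have codimension $d\ge1$ in $V$. Then*
$$W(Z)\ \ge\ \frac1k\max\Big\{1,\frac{d^2}{D^2}\Big\}\ \ge\ \frac d{k\log k}.$$

*Proof.* Cauchy–Schwarz gives $A(Z)^2\le kW(Z)$. Theorem 1 and Lemma 1(b) give $A(Z)\ge\max\{1,d/D\}$. For the second inequality, use $\max\{1,t^2\}\ge t$ and Lemma 1(a). ∎

Theorem 1 holds with equality for non-constant characters. It is also tight up to a factor 4 for the following functions, taken from [8]. Let $m$ be a power of two and $t\ge\max\{1,\log m\}$. An address of $\log m$ bits selects one of $m$ disjoint blocks of $t$ bits, and $f=-1$ if the selected block is all ones. Here $\dim V=mt+\log m$ and $\deg_2(f)=t+\log m\le2t$. Since $(1-f)/2$ is a sum of $m$ indicators of subcubes, $A(\{0\})\le2m$.

### 3.1 Proof of Theorem 1

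It is enough to find *one* non-zero subspace that carries enough Fourier $\ell_1$-mass to pay for its own dimension.

**Lemma 3.** *The Fourier span of every non-constant Boolean function $g$ contains a non-zero subspace $Y$ such that*
$$\dim Y\ \le\ \deg_2(g)\sum_{T\in Y\setminus\{0\}}|\widehat g(T)|.$$

We prove the lemma in Section 3.2. Given the lemma, the theorem follows by induction on $\dim V-\dim Z$. There is nothing to prove if $Z=V$. Otherwise some vector of $Z^\perp$ is not a period of $f$, so the restriction $g$ of $f$ to some coset of $Z^\perp$ is non-constant.

Write $D=\deg_2(f)$ and apply Lemma 3 to $g$. The resulting subspace has the form $Y=Z'/Z$ with $Z\subsetneq Z'\subseteq V$. By (4) and the triangle inequality,
$$\dim Z'-\dim Z\ \le\ D\sum_{T\in Y\setminus\{0\}}|\widehat g(T)|\ \le\ D\sum_{S\in Z'\setminus Z}|\widehat f(S)|\ =\ D\big(A(Z)-A(Z')\big).$$
The induction hypothesis gives $\dim V-\dim Z'\le D\cdot A(Z')$. Adding the two inequalities proves the theorem. ∎

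### 3.2 Finding a subspace that pays for its dimension

We need a bound on Fourier coefficients at linearly independent vectors. Up to a constant, the following lemma is in [8], where it is deduced from a theorem of Chattopadhyay, Hatami, Lovett and Tal [9]. To get the constant 1 we give a direct proof, using a dimension argument in the style of Smolensky [17].

**Lemma 4.** *If $g:\mathbb F_2^n\to\{-1,1\}$ and $B\subseteq\mathbb F_2^n$ is linearly independent, then*
$$\sum_{T\in B}|\widehat g(T)|\ \le\ \deg_2(g)\cdot\mathrm{Var}(g).$$

*Proof of Lemma 3.* Let $\alpha_0=\max_{T\ne0}|\widehat g(T)|>0$. For $0<\alpha\le\alpha_0$, define
$$\Lambda_\alpha=\{T\ne0:|\widehat g(T)|\ge\alpha\},\qquad m(\alpha)=\sum_{T\in\Lambda_\alpha}|\widehat g(T)|,\qquad d(\alpha)=\dim\mathrm{span}(\Lambda_\alpha).$$
Go through the non-zero vectors of the Fourier support in order of non-increasing $|\widehat g(T)|$, and keep each vector that is independent of those already kept. Call the resulting set $B$. Each $\Lambda_\alpha$ is an initial segment of this order, so $|B\cap\Lambda_\alpha|=d(\alpha)$. By Lemma 4,
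$$\int_0^{\alpha_0}d(\alpha)\,\mathrm d\alpha=\sum_{T\in B}|\widehat g(T)|\ \le\ \deg_2(g)\sum_{T\ne0}\widehat g(T)^2=\deg_2(g)\int_0^{\alpha_0}m(\alpha)\,\mathrm d\alpha.$$
Hence $d(\alpha)\le\deg_2(g)\,m(\alpha)$ for some $\alpha\in(0,\alpha_0]$. Take $Y=\mathrm{span}(\Lambda_\alpha)$. ∎

*Proof of Lemma 4.* We may assume that $g$ is non-constant. Let $E$ be the set where $g$ takes its less frequent value, let $h$ be the indicator of $E$, and let $\mu=|E|/2^n$. Then $h$ has degree $D=\deg_2(g)$ over $\mathbb F_2$.

After a linear change of variables, $B$ consists of standard basis vectors. After a translation, $\widehat h(e_i)\ge0$ for all $i$. If $X$ is uniform on $E$, we obtain
$$\sum_{T\in B}|\widehat g(T)|\ \le\ 2\sum_{i=1}^n\widehat h(e_i)=2\mu\,\big(n-2\,\mathbb E|X|\big).$$
Since $2\mu\le\mathrm{Var}(g)$, it remains to show that $2\,\mathbb E|X|\ge n-D$. This is clear if $D=n$, so assume $D<n$.

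Let $P_a\subseteq\mathbb F_2^E$ consist of the restrictions to $E$ of the polynomials of degree at most $a$. The monomial $\prod_{i:y_i=1}x_i$ equals 1 exactly at the points $x\ge y$. The monomials indexed by $y\in E$ thus have a triangular evaluation matrix on $E$, with ones on the diagonal. Therefore
$$\dim P_a\ \ge\ |\{y\in E:|y|\le a\}|.$$

Now let $a,b\ge0$ with $a+b=n-D-1$. If $p$ and $q$ have degrees at most $a$ and $b$, then $hpq$ has degree less than $n$, so its values sum to zero in $\mathbb F_2$. This says that $P_a$ and $P_b$ are orthogonal in $\mathbb F_2^E$, whence $\dim P_a+\dim P_b\le|E|$. It follows that
$$\Pr[|X|>a]+\Pr[|X|>b]\ \ge\ 1.$$
Summing over $a=0,\dots,n-D-1$ gives $2\,\mathbb E|X|\ge n-D$. ∎

## 4 Learning the span of $k$-Fourier-sparse functions

Our answer to the question of Section 1.1 consists of the next two theorems.

**Theorem 2.** *For every $n$ and $k\ge2$, a bounded-error quantum algorithm finds a basis of the Fourier span of a $k$-Fourier-sparse Boolean function with $O(\sqrt k\,(\log k)^{3/2})$ membership queries. It uses $\mathrm{poly}(n)$ other operations per query.*

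**Theorem 3.** *Let $2\le k\le2^n$. For bounded-error algorithms on $k$-Fourier-sparse Boolean functions:*

*(a) Finding the Fourier span takes $\Omega(\sqrt k)$ quantum queries.*

*(b) Finding the Fourier span takes $\Omega(k)$ classical queries, and also $\Omega(n\sqrt k)$ if $n\ge4\sqrt k$.*

*(c) Learning the function exactly takes $\Omega(k)$ quantum queries.*

### 4.1 Upper bound

The algorithm does not control the order in which it discovers directions. We therefore bound the cost of every possible order.

**Lemma 5.** *Let $f$ be non-constant and $k$-Fourier-sparse, with $D=\deg_2(f)$. Every chain $\{0\}=Z_0\subset Z_1\subset\dots\subset Z_r=V$ with $\dim Z_j=j$ satisfies*
$$\sum_{j=0}^{r-1}\frac1{\sqrt{W(Z_j)}}\ \le\ D^{3/2}\sqrt k.$$

*Proof.* Abbreviate $W_j=W(Z_j)$ and $A_j=A(Z_j)$, so that $W_r=A_r=0$. Put $c_j=W_j^{-1/2}$ for $0\le j<r$, and $c_{-1}=0$. The sequence $c_j$ is non-decreasing, and Theorem 1 says that $r-j\le DA_j$. Summing by parts twice,
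$$\sum_{j<r}c_j=\sum_{j<r}(c_j-c_{j-1})(r-j)\ \le\ D\sum_{j<r}(c_j-c_{j-1})A_j=D\sum_{j<r}c_j\,(A_j-A_{j+1}).$$
Let $k_j$ be the number of vectors of the Fourier support in $Z_{j+1}\setminus Z_j$. Then $\sum_jk_j\le k$ and $A_j-A_{j+1}\le\sqrt{k_j(W_j-W_{j+1})}$. By Cauchy–Schwarz,
$$\sum_{j<r}c_j\ \le\ D\sqrt k\,\Big(\sum_{j<r}\frac{W_j-W_{j+1}}{W_j}\Big)^{1/2}.$$
In the last sum, the term $j=r-1$ equals 1 and every other term is at most $\ln(W_j/W_{j+1})$. By Lemma 1(b), the sum is at most
$$1+\ln(W_0/W_{r-1})\ \le\ 1+(D-1)\ln2\ \le\ D.\qquad∎$$

*Proof of Theorem 2.* Start with $Z=\{0\}$. Repeatedly run the procedure of Lemma 2(a), and replace $Z$ by the span of $Z$ and the vector found. At all times $Z\subseteq V$, so the answer is correct from the start if $f$ is constant.

Otherwise the successive subspaces form a random chain as in Lemma 5. Conditioned on the past, the step from $Z_j$ to $Z_{j+1}$ uses an expected $O(W(Z_j)^{-1/2})$ queries. By Lemmas 5 and 1(a), the expected number of queries until $Z=V$ is at most $C\sqrt k\,(\log k)^{3/2}$, for an absolute constant $C$.

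Stop after three times this many queries and output $Z$. By Markov's inequality, $Z=V$ with probability at least $2/3$. Apart from queries, the algorithm needs only Hadamard gates, reflections about $|0\rangle$, and linear algebra to test membership in $Z$. ∎

**Lemma 5 is tight.** Fix $L\ge1$. For each $\ell\in\{1,\dots,L\}$ choose $2^\ell$ strings of length $2L+1-\ell$, called the strings of level $\ell$, so that the whole collection is prefix-free. Kraft's inequality allows this, because $\sum_\ell2^{2\ell-2L-1}<1$.

The input consists of a $2L$-bit address and a separate $L$-bit block for each chosen string. Let $f=-1$ if some chosen string is a prefix of the address and its block is all ones. Each string of level $\ell$ contributes a subcube of codimension $3L+1-\ell$, and these subcubes are disjoint. So $f$ is $k$-Fourier-sparse for $k=L2^{3L+1}$, it has degree $3L$, and its Fourier span is the whole space.

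Build a chain by adding the address coordinates and then the blocks of levels $L,L-1,\dots,1$. During the $L2^\ell$ steps for level $\ell$, the unfinished subcubes have total measure $O(4^\ell2^{-3L})$, and hence $W(Z)=O(4^\ell2^{-3L})$. Each level contributes $\Omega(L2^{3L/2})$ to the sum in Lemma 5. The total is $\Omega(L^{3/2}\sqrt k)$.

### 4.2 Lower bounds

*Proof of Theorem 3.* Every function of the first $t=\lfloor\log k\rfloor$ variables is $k$-Fourier-sparse, and its truth table is an arbitrary string of length $2^t>k/2$.

The span is $\{0\}$ for the constant function 1, and is non-zero if exactly one entry of the table is $-1$. Distinguishing these cases is unstructured search. This takes $\Omega(\sqrt k)$ quantum queries [4] and $\Omega(k)$ classical queries. Learning the table determines its parity, which takes $\Omega(k)$ quantum queries [3].

For the remaining bound, let $m$ be the largest power of two not exceeding $\sqrt k$. The addressing function with $m$ target bits has sparsity $m^2$ and Fourier dimension $\rho=m+\log m\le n/2$. After a linear change of variables, its span can be any $\rho$-dimensional subspace of $\mathbb F_2^n$. There are at least $2^{\rho(n-\rho)}$ such subspaces.

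For each setting of its randomness, a classical $q$-query algorithm has at most $2^q$ possible outputs. Its success probability on a uniformly random span is thus at most $2^{q-\rho(n-\rho)}$, so $q=\Omega(n\sqrt k)$. ∎

### 4.3 Two consequences

The Boolean hidden shift problem has been analyzed in terms of influences and the Fourier spectrum [11, 12]. Theorem 2 gives a bound in terms of sparsity alone. Neither function has to be known in advance, and no shift has to be promised.

**Corollary 2.** *Given query access to $k$-Fourier-sparse Boolean functions $f$ and $g$, where $k\geq 2$, a bounded-error quantum algorithm finds the (possibly empty) affine space*
$$\{s:g(x)=f(x+s)\text{ for all }x\}$$
*with $O(\sqrt k\,(\log k)^{3/2})$ queries.*

*Proof.* Define $F(x,0)=f(x)$ and $F(x,1)=g(x)$. Then $F$ is $4k$-Fourier-sparse, and $(s,1)$ is a period of $F$ exactly when $s$ is a shift. Apply Theorem 2 to $F$. ∎

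The purpose of conjecture (1) in [1] was to show that $O(k\log k\log r)$ Fourier samples generate $V$. The quadratic bound saves the factor $\log r$.

**Corollary 3.** *Let $f$ be a $k$-Fourier-sparse Boolean function, where $k\ge2$. The expected number of independent samples from $\{\widehat f(S)^2\}_S$ needed to generate $V$ is at most $2k\deg_2(f)\le2k\log k$.*

*Proof.* Assume $f$ is non-constant and let $D=\deg_2(f)$. When the samples so far generate $Z\ne V$, the expected wait for a new direction is $1/W(Z)$. By Corollary 1, the total is at most $k\sum_{d\ge1}\min\{1,D^2/d^2\}\le2kD$. ∎

## 5 Learning the span of functions of small Fourier dimension

A function of Fourier dimension at most $r$ is $2^r$-Fourier-sparse. For this class the logarithmic factors can be removed.

**Theorem 4.** *Let $1\le r\le n$. The bounded-error quantum query complexity of finding the Fourier span of a Boolean function of Fourier dimension at most $r$ is $\Theta(2^{r/2})$.*

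As in the junta algorithm of [2], we alternate a global search for two disagreeing inputs with cheaper local searches around them. Here the local searches use Fourier sampling on cosets.

*Proof.* The lower bound is again unstructured search on $r$ variables.

For the upper bound, maintain a subspace $Z\subseteq V$, initially $\{0\}$, and write $e=r-\dim Z$. For the analysis, fix an $r$-dimensional space $\overline V\supseteq V$ and call the cosets of $\overline V^\perp$ *cells*. The function is constant on each cell, and each coset of $Z^\perp$ consists of $2^e$ cells.

If $f$ is non-constant on $x+Z^\perp$, its variance there is at least $2^{1-e}$. Truncating and repeating Lemma 2(b) gives a procedure $\mathrm{Local}(x)$ that uses $O((r-e+1)2^{e/2})$ queries. On a constant coset it returns nothing. On a non-constant coset it returns a vector of $V\setminus Z$, except with probability at most $2^{e-r}/100$. In this exceptional case it returns nothing, and we call this an *error*.

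The algorithm repeats the following round.

1. Use Fact 1 on uniformly random pairs $(x,y)$ with $x+y\in Z^\perp$ to find a pair with $f(x)\ne f(y)$.
2. Run $\mathrm{Local}(x)$ and $\mathrm{Local}(y)$. If either returns a vector, add one such vector to $Z$ and repeat Step 2 with the same $x,y$. Otherwise end the round.

We analyze the execution until the first error, or until a round would start with $Z=V$.

*Cost of Step 2.* An error-free round increases $\dim Z$, because it starts on a non-constant coset. Hence Local is called at most four times for each value of $e$. The total cost is at most
$$\sum_{e=0}^rO\big((r-e+1)2^{e/2}\big)=O(2^{r/2}),$$
and the probability of an error is at most $\sum_{e=0}^r4\cdot2^{e-r}/100\le0.08$.

*Cost of Step 1.* Suppose an error-free round starts with value $e$ and ends with value $e'$. At its end, $f$ is constant on the coset of $x$ and on the coset of $y$, with opposite values. Each of these cosets has $2^{e'}$ cells, and both lie in the coset that contained $x$ and $y$ at the start.

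That original coset has measure $2^{e-r}$, and the less frequent value of $f$ occupies a fraction $\mu\ge2^{e'-e}$ of it. So the probability $p$ of a marked pair in Step 1 satisfied
$$p\ \ge\ 2^{e-r}\cdot2\mu(1-\mu)\ \ge\ 2^{e'-r}.$$
The same computation with two single cells gives $p\ge2^{-r}$ whenever $Z\ne V$, which covers a round interrupted by an error. Different error-free rounds end with different values of $e'$. In every execution, therefore,
$$\sum_{\text{rounds}}p^{-1/2}\ \le\ 2^{r/2}\Big(1+\sum_{e'\ge0}2^{-e'/2}\Big)=O(2^{r/2}).$$

By Fact 1, the analyzed part of the execution has expected cost at most $C2^{r/2}$, for an absolute constant $C$. Stop after $5C2^{r/2}$ queries and output $Z$. The probability that $Z\ne V$ is at most $1/5+0.08<1/3$. ∎

## 6 Future work

We end with two questions.

- Can the span of every $k$-Fourier-sparse Boolean function be found with $O(\sqrt k)$ quantum queries? Lemma 5 cannot be improved, but the local searches of Section 5 are not subject to it.
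- Does Theorem 1 have an analogue for other finite abelian groups? Our proof of Lemma 4 relies on polynomials over $\mathbb F_2$.
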